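\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\begin{center}
{\Large\bf An elementary proof of the consistency of full-sample bootstrap
for high quantile, tail probability, and tail index}\\[0.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Litvinova and Silvapulle showed that the full-sample bootstrap is consistent
for the moment estimators of the tail index, the location and scale of the
tail, high quantiles, and tail probabilities. We give a short proof of all five
of their theorems. It uses no strong approximation and no limit theorem for
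stochastic processes. Unconditionally, a sum over the bootstrap sample has the
same mean as the sum over the original sample and at most twice its variance.
This is enough to linearize the estimators in both samples by one calculation,
and only the bootstrap of a sample mean remains. The proof also yields the
asymptotic normality of the original estimators, and it does not require the
distribution to have a density.
\end{abstract}

\section{Introduction}
\label{intro}

An insurer may need the probability of a claim larger than any on record, and a
bank may need the loss that is exceeded on one day in a thousand. Such
quantities are estimated by extrapolating from the $k+1$ largest of $n$
observations. A convenient way to attach a confidence interval is to draw $n$
observations from the data with replacement and recompute the estimate. This
full-sample bootstrap fails for the sample maximum \citep{BF81}, so its validity
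for tail estimators requires proof. Our objective is to give a proof that needs
little more than Chebyshev's inequality and the central limit theorem.

For the estimators and their asymptotic theory, see \citet{DEH89} and Chapters 3
and 4 of \citet{HF06}. The validity of the bootstrap for these estimators is due
to \citet{LS20}. They start from weighted Brownian bridge approximations to the
uniform quantile process and its bootstrap version \citep{CCHM86,CM89}, carry
these through some twenty lemmas, and quote the limit laws of the original
estimators. In closely related work, \citet{HZ24} develop a bootstrap analogue
of the expansion of the tail quantile process and apply it to the probability
weighted moment estimator. For time series, multiplier block bootstraps of
cluster functionals and tail array sums are studied by \citet{Dr15} and
\citet{JK21}; the latter paper covers the Hill estimator.

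The contribution of this paper is a proof of the five theorems of \citet{LS20}
in which the quantile process does not appear. Expansions of that process are
useful for other statistics, and we do not reprove them. For the moment
estimators it suffices to follow three sums, and the identity
\[
 \var\sum_{i=1}^n g(X_i^*)=(2n-1)\var g(X_1),
\]
in which the variance is unconditional, controls the remainders. The original
and the bootstrap estimators are therefore expanded by the same argument around
the same population value, and the two expansions are subtracted. Conditional
probabilities enter only at the last step. Apart from deterministic facts on
regular variation, the only theorem that we quote is the Berry--Esseen
inequality.

The individual devices are classical. Replacing the random threshold by a fixed
one is the approach of \citet{Hs91} to the Hill estimator. The monotonicity
argument for the threshold is that of \citet{Gh71} for sample quantiles, and the
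use of the Berry--Esseen inequality for a bootstrap mean goes back to
\citet{Si81}. The passage from joint to conditional probability by Markov's
inequality is standard \citep{CH10,LS20}. The decompositions for high quantiles
and tail probabilities follow Sections 4.3 and 4.4 of \citet{HF06}.

Section \ref{prelim} sets out the notation and assumptions, and Section
\ref{main} states the five theorems. The complete proofs follow in the
Supplementary Materials.

\section{Notation, assumptions, and preliminaries}
\label{prelim}

The observations $X_1,\dots,X_n$ form a random sample from a distribution
function $F$, with order statistics $X_{1,n}\le\dots\le X_{n,n}$. Put
$U(t)=\inf\{x:F(x)\ge 1-1/t\}$ for $t>1$. As always for estimators based on
logarithms of the largest observations, $U(\infty)>0$ is understood. For
$\gamma\in\mathbb R$ and $x>0$, write $\gamma_+=\max\{0,\gamma\}$,
$\gamma_-=\min\{0,\gamma\}$, and
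\[
 h_\gamma(x)=\int_1^x s^{\gamma-1}\,ds,\qquad
 q_\gamma(x)=\frac{\partial h_\gamma(x)}{\partial\gamma}
   =\int_1^x s^{\gamma-1}\log s\,ds,\qquad
 w_\gamma(x)=x^{-\gamma}q_\gamma(x).
\]
Given a positive function $a$, let $r(t)=a(t)/U(t)$ and, for large $t$,
\[
 D_t(x)=\frac{U(tx)-U(t)}{a(t)},\qquad
 L_t(x)=\frac{\log U(tx)-\log U(t)}{r(t)}=\frac{\log\{1+r(t)D_t(x)\}}{r(t)}.
\]
The \emph{second-order condition} requires that, for some such $a$, some
$\gamma\in\mathbb R$ and $\rho\le0$, and some function $A(t)\to0$ of constant
sign,
\begin{equation}
 \lim_{t\to\infty}\frac{D_t(x)-h_\gamma(x)}{A(t)}
 =H_{\gamma,\rho}(x):=\int_1^x s^{\gamma-1}h_\rho(s)\,ds\qquad(x>0).
 \label{soc}
\end{equation}
Here $\gamma$ is the \emph{tail index}. Let $\eta(t)=|A(t)|+|r(t)-\gamma_+|$,
and let $k=k(n)$ be positive integers.

\medskip\noindent
\textbf{Condition A:} (A.1) $k\to\infty$ and $k/n\to0$.
(A.2) $U$ satisfies \eqref{soc}.
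(A.3) $k^{1/2}A(n/k)\to0$.
(A.4) $k^{1/2}\eta(n/k)\to0$.
\medskip

\emph{Conditions (A.1) and (A.2) are assumed throughout.} Clearly (A.4) implies
(A.3). \citet{LS20} also assume that $F$ has a smooth density (their Condition
B), that $\gamma\ne\rho$, and that $\rho<0$ if $\gamma>0$. We need none of
these. They write (A.4) as $k^{1/2}Q(n/k)\to0$, where $Q$ is the second-order
auxiliary function of $\log U$, so that $\{L_t(x)-h_{\gamma_-}(x)\}/Q(t)$
converges for each $x$. Under their assumptions $\eta=O(|Q|)$; see Lemma B.3.16
of \citet{HF06}, or Remark \ref{rem} below for a direct check. Thus the theorems
in Section \ref{main} contain theirs.

The moment estimators are defined by
\begin{gather*}
 H_n=\frac1k\sum_{i=1}^{k}\log\frac{X_{n-i+1,n}}{X_{n-k,n}},\qquad
 M_n=\frac1k\sum_{i=1}^{k}\Big(\log\frac{X_{n-i+1,n}}{X_{n-k,n}}\Big)^2,\qquad
 \hat\gamma_-=1-\frac12\Big(1-\frac{H_n^2}{M_n}\Big)^{-1},\\
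 \hat\gamma=H_n+\hat\gamma_-,\qquad
 \hat b=X_{n-k,n},\qquad
 \hat a=X_{n-k,n}H_n(1-\hat\gamma_-).
\end{gather*}
The last three estimate $\gamma$, $U(n/k)$, and $a(n/k)$. Where a statistic is
undefined it may be given any value; the proofs show that this happens with
probability tending to zero.

\section{Asymptotic validity of bootstrap}
\label{main}

Let $X_i^*=X_{I_i}$, where $I_1,\dots,I_n$ are uniform on $\{1,\dots,n\}$ and
independent of each other and of the data. A star on a statistic means that it
is computed from $X_1^*,\dots,X_n^*$, and $P^*$ is probability given the data.
We say that \emph{the bootstrap is consistent for} $(Y_n,Y_n^*)$ if
\[
 \sup_{y\in\mathbb R}\big|P^*(Y_n^*\le y)-P(Y_n\le y)\big|\to0
 \quad\text{in probability}.
\]
In each theorem below, the two distributions converge to the same nondegenerate
normal law with mean zero. The first three concern the location, index, and
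scale of the tail.

\begin{theorem}
\label{th:b}
Under (A.3), the bootstrap is consistent for
$Y_n=k^{1/2}\{\hat b-U(n/k)\}/\hat a$ and
$Y_n^*=k^{1/2}(\hat b^*-\hat b)/\hat a$.
\end{theorem}

\begin{theorem}
\label{th:g}
Under (A.4), the bootstrap is consistent for
$Y_n=k^{1/2}(\hat\gamma-\gamma)$ and $Y_n^*=k^{1/2}(\hat\gamma^*-\hat\gamma)$.
\end{theorem}

\begin{theorem}
\label{th:a}
Under (A.4), the bootstrap is consistent for
$Y_n=k^{1/2}\{\hat a/a(n/k)-1\}$ and $Y_n^*=k^{1/2}(\hat a^*/\hat a-1)$.
\end{theorem}

For a high quantile, a small probability $p_n$ is given and $x_n=U(1/p_n)$ is
unknown. With $d_n=k/(np_n)$, its estimator is
$\hat x_n=\hat b+\hat a\,h_{\hat\gamma}(d_n)$.

\begin{theorem}
\label{th:x}
Assume (i) (A.4), (ii) $\rho<0$ or $\gamma<0$, and (iii) $np_n=o(k)$ and
$\log(np_n)=o(k^{1/2})$. Then the bootstrap is consistent for
\[
 Y_n=\frac{k^{1/2}(\hat x_n-x_n)}{a(n/k)\,q_{\hat\gamma}(d_n)},\qquad
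 Y_n^*=\frac{k^{1/2}(\hat x_n^*-\hat x_n)}{a(n/k)\,q_{\hat\gamma}(d_n)}.
\]
\end{theorem}

For a tail probability, a large level $x_n$ is given and $p_n=1-F(x_n)>0$ is
unknown. Its estimator is
\[
 \hat p_n=\frac kn\Big(\max\Big\{0,\,1+\hat\gamma\,
          \frac{x_n-\hat b}{\hat a}\Big\}\Big)^{-1/\hat\gamma},
\]
defined by continuity when $\hat\gamma=0$. Let $d_n=k/(np_n)$ and
$\hat d_n=k/(n\hat p_n)$.

\begin{theorem}
\label{th:p}
Assume (i) (A.4), (ii) $\rho<0$ or $\gamma<0$, and (iii) $d_n\to\infty$ and
$w_\gamma(d_n)=o(k^{1/2})$. Then the bootstrap is consistent for
\[
 Y_n=\frac{k^{1/2}(\hat p_n/p_n-1)}{w_{\hat\gamma}(\hat d_n)},\qquad
 Y_n^*=\frac{k^{1/2}(\hat p_n^*/\hat p_n-1)}{w_{\hat\gamma^*}(\hat d_n^*)}.
\]
\end{theorem}

\citet{LS20} state the last theorem for $\gamma>-1/2$; our proof does not use
this restriction. Their paper also describes the resulting confidence intervals
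and reports numerical studies.

\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Some known results}

The letter $C$ denotes a positive constant whose value may change. We quote
three results. The first two are deterministic consequences of \eqref{soc}, and
their inequalities hold, for any fixed $\delta>0$, for all large $t$ and all
$x\ge1/2$.

\begin{itemize}
\item[(K1)] \citep[Lemma 1.2.9 and Proposition B.1.9]{HF06}.
We have $r(t)\to\gamma_+$, and hence $\eta(t)\to0$. If $\gamma>0$, then $U$ is
regularly varying with index $\gamma$ and satisfies Potter's bound
$U(tx)/U(t)\ge x^{\gamma-\delta}/C$.

\item[(K2)] (\citealp{Dr98}; \citealp[Theorem 2.3.6]{HF06}).
There are functions $a_0=a\{1+O(|A|)\}$ and $A_0=O(|A|)$ such that
\[
 \Big|\frac{U(tx)-U(t)}{a_0(t)}-h_\gamma(x)-A_0(t)\Psi(x)\Big|
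 \le|A_0(t)|\,x^{\gamma+\rho}\max\{x^\delta,x^{-\delta}\}.
\]
Here $\Psi(x)$ is $h_{\gamma+\rho}(x)$ if $\rho<0$, is
$\gamma^{-1}x^\gamma\log x$ if $\rho=0\ne\gamma$, and is $(\log x)^2/2$ if
$\rho=\gamma=0$.

\item[(K3)] (Berry--Esseen; \citealp[Section XVI.5]{Fe71}).
If $\xi_1,\dots,\xi_n$ are iid with mean zero and $s^2=nE\xi_1^2\in(0,\infty)$,
then $\sup_y|P(\sum_i\xi_i\le y)-\Phi(y/s)|\le3nE|\xi_1|^3/s^3$, where $\Phi$ is
the standard normal distribution function.
\end{itemize}

\section{Preliminary lemmas}

\begin{lemma}
\label{l:rv}
For all large $t$ and all $x\ge1/2$,
\[
 \text{(a)}\ \ |D_t(x)-h_\gamma(x)|\le C|A(t)|\,x^{\gamma_++1/8},\qquad
 \text{(b)}\ \ |L_t(x)-h_{\gamma_-}(x)|\le C\eta(t)\,x^{1/4}.
\]
(c) If $\rho<0$ or $\gamma<0$, then
$|D_t(x)-h_\gamma(x)|\le C|A(t)|\,h_\gamma(x)$ for all large $t$ and all
$x\ge2$.
\end{lemma}

\begin{proof}
Since $|\Psi(x)|\le C(1+x^{\gamma+\rho+\delta})$ and $a_0/a=1+O(|A|)$, (K2)
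gives
\[
 |D_t(x)-h_\gamma(x)|\le C|A(t)|\{1+|h_\gamma(x)|+x^{\gamma+\rho+\delta}\}.
\]
For (a), take $\delta=1/8$ and use $1+|h_\gamma(x)|\le Cx^{\gamma_++1/8}$. For
(c), take $\delta=-(\gamma_-+\rho)>0$ and use
$1\le x^{\gamma_+}\le Ch_\gamma(x)$ for $x\ge2$.

For (b), first let $\gamma\le0$. Then $r\le\eta\to0$ and
$D_t(x)\ge D_t(1/2)\ge-C$, so $rD_t(x)\ge-1/2$. As $|\log(1+u)-u|\le u^2$ for
$u\ge-1/2$, we get $|L_t(x)-D_t(x)|\le rD_t(x)^2\le C\eta x^{1/4}$, and (b)
follows from (a). If $\gamma>0$, then by (a) the numbers $U(tx)/U(t)=1+rD_t(x)$
and $x^\gamma=1+\gamma h_\gamma(x)$ differ by at most $C\eta x^{\gamma+1/8}$.
Both are at least $x^{\gamma-1/8}/C$ by (K1). Their logarithms $rL_t(x)$ and
$\gamma\log x$ therefore differ by at most $C\eta x^{1/4}$. Divide by $r$ and
use $|r-\gamma|\le\eta\to0$.
\end{proof}

From now on $t=n/k$, with $n$ so large that $t>2$. We write $a,b,r,A,\eta$ for
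the values at $t$ of $a,U,r,A,\eta$. We may suppose that $X_i=U(t/T_i)$, where
$T_1,\dots,T_n$ are independent and uniform on $(0,t)$, and independent of the
$I_i$. Then $X_i^*=U(t/T_i^*)$ with $T_i^*=T_{I_i}$. Each $Y_n^*$ is a function
of the $X_i$ and the $I_i$, so it has the same law given the $T_i$ as given the
$X_i$; we let $P^*$ condition on the $T_i$. \emph{The symbols $P$, $E$, $o_P$,
and $O_P$ refer to the joint law of the two samples.}

For an integrable function $g$ that vanishes outside $(0,2]$, define
\[
 G_n(g)=k^{1/2}\Big\{\frac1k\sum_{i=1}^ng(T_i)-\int g\Big\},\qquad
 G_n^*(g)=k^{1/2}\Big\{\frac1k\sum_{i=1}^ng(T_i^*)-\int g\Big\}.
\]
Note that both sums are centred at the same nonrandom value.

\begin{lemma}
\label{l:var}
We have $EG_n(g)=0$ and $E\{G_n(g)^2\}\le2\int g^2$, and the same holds for
$G_n^*(g)$.
\end{lemma}

\begin{proof}
Each $T_i$ and each $T_i^*$ has density $k/n$ on $(0,t)$, which gives the means.
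Suppose that $\int g^2<\infty$, and let $v=\var g(T_1)\le(k/n)\int g^2$. The sum
$\sum g(T_i)$ has variance $nv$. Given the $T_i$, the sum $\sum g(T_i^*)$ has
mean $\sum g(T_i)$ and variance $\sum\{g(T_i)-\bar g\}^2$, where
$\bar g=n^{-1}\sum g(T_i)$. Its unconditional variance is thus
$nv+(n-1)v\le2k\int g^2$.
\end{proof}

\begin{lemma}
\label{l:clt}
If $\int g^4<\infty$ and $\sigma^2=\int g^2>0$, then
\[
 \sup_y|P\{G_n(g)\le y\}-\Phi(y/\sigma)|\to0,\qquad
 \sup_y|P^*\{G_n^*(g)-G_n(g)\le y\}-\Phi(y/\sigma)|=o_P(1).
\]
\end{lemma}

\begin{proof}
The variable $G_n(g)$ is a sum of $n$ centred iid terms. Their variances add up
to $\int g^2-(k/n)(\int g)^2$, and their third absolute moments add up to at
most $8k^{-1/2}\int|g|^3$. Under $P^*$ the same is true of $G_n^*(g)-G_n(g)$,
with each integral $\int u$ replaced by $k^{-1}\sum u(T_i)$. By Lemma
\ref{l:var}, this quantity is $\sigma^2+o_P(1)$ for $u=g^2$, and is $O_P(1)$ for
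$u=g$ and $u=|g|^3$. Apply (K3).
\end{proof}

\section{Proofs of Theorems}

\subsection{Expansions in terms of the joint probability}

\emph{Lemmas \ref{l:tau}--\ref{l:p} hold for both samples}: they hold as
written, and also with a star on every random quantity. Indeed, the only
distributional property of $T_1,\dots,T_n$ used in their proofs is Lemma
\ref{l:var}. Independence is not used, and ties are allowed. We therefore write
each proof once, and we discard events whose probability tends to zero.

Let $T_{1,n}\le\dots\le T_{n,n}$ be the ordered $T_i$, and let $\tau=T_{k+1,n}$.
Since $U$ is nondecreasing, $X_{n-i+1,n}=U(t/T_{i,n})$. For $0<s\le2$ put
\[
 f_n(s)=L_t(1/s),\qquad f(s)=h_{\gamma_-}(1/s).
\]
The function $f$ is smooth and strictly decreasing, with $f(1)=0$ and
$f'(1)=-1$. On $(0,1]$ we have $0\le f(s)\le\log(1/s)$, so all positive powers
of $f$ are integrable there. Every estimator will be expanded in terms of
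\[
 Z=(Z_0,Z_1,Z_2),\qquad Z_j=G_n\big(f^j1_{(0,1]}\big),
\]
which is $O_P(1)$ by Lemma \ref{l:var}. With $N(s)=\#\{i:T_i\le s\}$, we have
$Z_0=k^{-1/2}\{N(1)-k\}$.

\begin{lemma}
\label{l:tau}
$k^{1/2}(\tau-1)=-Z_0+o_P(1)$.
\end{lemma}

\begin{proof}
For fixed $y$ and large $n$,
\[
 k^{-1/2}\{N(1+yk^{-1/2})-k\}=y+Z_0+R_n(y),\qquad
 R_n(y)=G_n\big(1_{(0,1+yk^{-1/2}]}-1_{(0,1]}\big).
\]
The left side is positive if and only if $k^{1/2}(\tau-1)\le y$. By Lemma
\ref{l:var}, $E\{R_n(y)^2\}\le2|y|k^{-1/2}\to0$. Fix $\epsilon,K>0$. With
probability tending to one, $|R_n(y)|<\epsilon$ at the finitely many multiples
$y$ of $\epsilon$ with $|y|\le K+2\epsilon$. If also $|Z_0|\le K$, two of these
points, $y_-$ and $y_+$, satisfy $\epsilon\le\pm(y_\pm+Z_0)\le2\epsilon$. Then
$y_-<k^{1/2}(\tau-1)\le y_+$, and so $|k^{1/2}(\tau-1)+Z_0|\le2\epsilon$. Since
$Z_0=O_P(1)$ and $K$ is arbitrary, the lemma follows.
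\end{proof}

In particular, we may suppose that $1/2\le\tau\le2$. Let
\[
 S_0=f_n(\tau),\qquad S_1=\frac1k\sum_{i=1}^kf_n(T_{i,n}),\qquad
 S_2=\frac1k\sum_{i=1}^kf_n^2(T_{i,n}),
\]
\[
 m_0=0,\qquad m_1=\int_0^1f=\frac1{1-\gamma_-},\qquad
 m_2=\int_0^1f^2=\frac2{(1-\gamma_-)(1-2\gamma_-)}.
\]

\begin{lemma}
\label{l:S}
$S_j=m_j+k^{-1/2}Z_j+o_P(k^{-1/2})+O_P(\eta)$ for $j=0,1,2$.
\end{lemma}

\begin{proof}
On $(0,2]$ we have $|f(s)|\le Cs^{-1/4}$ and, by Lemma \ref{l:rv}(b),
$|f_n(s)-f(s)|\le C\eta s^{-1/4}$. Hence
$S_0=f(\tau)+O_P(\eta)=1-\tau+O_P(k^{-1}+\eta)$, and Lemma \ref{l:tau} settles
the case $j=0$.

Let $j=1$ or $2$. Then $|f_n^j(s)-f^j(s)|\le C\eta s^{-1/2}$, so replacing $f_n$
by $f$ changes $S_j$ by at most $C\eta k^{-1}\sum_iT_i^{-1/2}1(T_i\le2)$. By
Lemma \ref{l:var}, this bound has mean $C\eta\int_0^2s^{-1/2}ds=O(\eta)$. Next,
replace the upper limit $k$ of the sum by $N(1)$. This adds or removes
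$|N(1)-k|=O_P(k^{1/2})$ terms. In each of them $T_{i,n}$ lies between $1$ and
$\tau$, where $|f^j|\le C|\tau-1|=O_P(k^{-1/2})$. Therefore
\[
 S_j=\frac1k\sum_{i=1}^{N(1)}f^j(T_{i,n})+O_P(k^{-1}+\eta)
    =m_j+k^{-1/2}Z_j+O_P(k^{-1}+\eta).\qedhere
\]
\end{proof}

\begin{lemma}
\label{l:est}
(a) Under (A.3), $k^{1/2}(\hat b-b)/a=Z_0+o_P(1)$ and $\hat a/a=1+o_P(1)$.

\noindent(b) There are linear forms $\Gamma$ and $\cA$ on $\mathbb R^3$,
depending only on $\gamma$, such that under (A.4)
\[
 k^{1/2}(\hat\gamma-\gamma)=\Gamma(Z)+o_P(1),\qquad
 k^{1/2}(\hat a/a-1)=\cA(Z)+o_P(1).
\]
The forms $\Gamma$, $\cA$, and
$\Lambda(z)=\gamma_-^2z_0-\gamma_-\cA(z)+\Gamma(z)$ are nonzero.
\end{lemma}

\begin{proof}
By Lemma \ref{l:rv}(a), $(\hat b-b)/a=D_t(1/\tau)=h_\gamma(1/\tau)+O_P(|A|)$,
and $h_\gamma(1/\tau)=1-\tau+O_P(k^{-1})$. Lemma \ref{l:tau} now gives the first
assertion.

Since $\log X_{n-i+1,n}=\log b+rf_n(T_{i,n})$ for $i\le k+1$, we have
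$H_n=r(S_1-S_0)$ and $M_n-H_n^2=r^2(S_2-S_1^2)$. Consequently,
\[
 \hat\gamma_-=\frac12-\frac{(S_1-S_0)^2}{2(S_2-S_1^2)},\qquad
 \hat\gamma=r(S_1-S_0)+\hat\gamma_-,\qquad
 \frac{\hat a}a=e^{rS_0}(S_1-S_0)(1-\hat\gamma_-).
\]
Because $m_2-m_1^2=m_1^2/(1-2\gamma_-)>0$, these are smooth functions of
$(S_0,S_1,S_2,r)$ near $(0,m_1,m_2,\gamma_+)$, and their values at that point
are $\gamma_-$, $\gamma$, and $1$. As $|r-\gamma_+|\le\eta\to0$, Lemma
\ref{l:S} and continuity complete (a). Under (A.4) we have $\eta=o(k^{-1/2})$,
and Taylor's formula gives (b), with $\Gamma$ and $\cA$ the differentials of
$\hat\gamma$ and $\hat a/a$ in $(S_0,S_1,S_2)$. Finally,
$\kappa=\partial\hat\gamma_-/\partial S_2$ is positive at that point, and the
coefficients of $z_2$ in $\Gamma$, $\cA$, and $\Lambda$ are $\kappa$,
$-m_1\kappa$, and $(1+\gamma_-m_1)\kappa=m_1\kappa$.
\end{proof}

\subsection{Estimation of high quantile}

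Write $d=d_n$, so that $1/p_n=td$. We have $q_0(s)=(\log s)^2/2$, and
$q_\gamma(s)=\{s^\gamma\log s-h_\gamma(s)\}/\gamma$ for $\gamma\neq0$. Hence, as
$s\to\infty$,
\begin{equation}
 \frac1{q_\gamma(s)}\to\gamma_-^2,\qquad
 \frac{h_\gamma(s)}{q_\gamma(s)}\to-\gamma_-,\qquad
 w_\gamma(s)\sim
 \begin{cases}
  \gamma^{-1}\log s,&\gamma>0,\\
  (\log s)^2/2,&\gamma=0,\\
  \gamma^{-2}s^{-\gamma},&\gamma<0.
 \end{cases}
 \label{asym}
\end{equation}
Under the conditions of either Theorem \ref{th:x} or Theorem \ref{th:p},
\begin{equation}
 d\to\infty,\qquad \log d=o(k^{1/2}),\qquad
 U(td)\le x_n\le U(ts)\ \text{ for all }s>d.
 \label{common}
\end{equation}
In the first case this holds because $\log d=\log k-\log(np_n)$ and $x_n=U(td)$.
In the second it holds because $\log d=O\{w_\gamma(d)\}$ and
$F(x_n)=1-1/(td)$. In both cases let
$\hat x_n=\hat b+\hat a\,h_{\hat\gamma}(d)$. By Lemma \ref{l:est}(b),
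$|\hat\gamma-\gamma|\log(2d)=o_P(1)$. Therefore, uniformly in $1\le s\le2d$ and
in $\beta$ between $\gamma$ and $\hat\gamma$,
\begin{equation}
 s^\beta=s^\gamma\{1+o_P(1)\}\qquad\text{and, by integration,}\qquad
 q_\beta(s)=q_\gamma(s)\{1+o_P(1)\}.
 \label{unif}
\end{equation}

\begin{lemma}
\label{l:x}
Under the conditions of Theorem \ref{th:x} or of Theorem \ref{th:p},
\[
 k^{1/2}(\hat x_n-x_n)/\{a\,q_\gamma(d)\}=\Lambda(Z)+o_P(1).
\]
\end{lemma}

\begin{proof}
By \eqref{common} and Lemma \ref{l:rv}(c), letting $s\downarrow d$, we have
$(x_n-b)/a=h_\gamma(d)\{1+O(|A|)\}$. Thus
\[
 \frac{\hat x_n-x_n}a=\frac{\hat b-b}a
 +\Big\{\frac{\hat a}a-1+O(|A|)\Big\}h_\gamma(d)
 +\frac{\hat a}a\{h_{\hat\gamma}(d)-h_\gamma(d)\}.
\]
By the mean value theorem and \eqref{unif}, the last term is
$(\hat\gamma-\gamma)q_\gamma(d)\{1+o_P(1)\}$. Multiply by
$k^{1/2}/q_\gamma(d)$. By \eqref{asym}, (A.3), and Lemma \ref{l:est}, the three
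terms become $\gamma_-^2Z_0$, $-\gamma_-\cA(Z)$, and $\Gamma(Z)$, up to
$o_P(1)$.
\end{proof}

\subsection{Estimation of tail probability}

\begin{lemma}
\label{l:p}
Under the conditions of Theorem \ref{th:p},
\[
 k^{1/2}(\hat p_n-p_n)/\{p_nw_\gamma(d)\}=\Lambda(Z)+o_P(1),
\]
and both $\hat p_n/p_n$ and $w_{\hat\gamma}(\hat d_n)/w_\gamma(d)$ are
$1+o_P(1)$.
\end{lemma}

\begin{proof}
Let $\Delta=(\hat x_n-x_n)/(\hat a\,d^{\hat\gamma})$. By Lemmas \ref{l:est}(a)
and \ref{l:x} and by \eqref{unif},
\[
 \Delta=k^{-1/2}w_\gamma(d)\{\Lambda(Z)+o_P(1)\}=o_P(1).
\]
Substituting $(x_n-\hat b)/\hat a=h_{\hat\gamma}(d)-d^{\hat\gamma}\Delta$ in the
definition of $\hat p_n$ gives
\[
 \frac{\hat p_n}{p_n}=(1-\hat\gamma\Delta)^{-1/\hat\gamma}
 =\exp\int_0^\Delta\frac{du}{1-\hat\gamma u}=1+\Delta\{1+o_P(1)\},
\]
where the integral form also covers $\hat\gamma=0$. This proves the expansion
and shows that $d/\hat d_n=\hat p_n/p_n=1+o_P(1)$. It follows that
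$w_{\hat\gamma}(\hat d_n)/w_\gamma(\hat d_n)=1+o_P(1)$ by \eqref{unif}, and
$w_\gamma(\hat d_n)/w_\gamma(d)=1+o_P(1)$ by \eqref{asym}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorems \ref{th:b}--\ref{th:p}]
Lemmas \ref{l:est}--\ref{l:p}, applied to the two samples, give
\[
 k^{1/2}(\hat\theta-\theta_n)/c_n=\ell(Z)+o_P(1),\qquad
 k^{1/2}(\hat\theta^*-\theta_n)/c_n=\ell(Z^*)+o_P(1),
\]
with the following nonrandom $\theta_n$ and $c_n$ and nonzero linear form
$\ell$.
\[
\begin{array}{c|ccccc}
 \text{Theorem}&\text{\ref{th:b}}&\text{\ref{th:g}}&\text{\ref{th:a}}
   &\text{\ref{th:x}}&\text{\ref{th:p}}\\ \hline
 \rule{0pt}{2.7ex}\hat\theta&\hat b&\hat\gamma&\hat a&\hat x_n&\hat p_n\\
 \theta_n&b&\gamma&a&x_n&p_n\\
 c_n&a&1&a&a\,q_\gamma(d)&p_nw_\gamma(d)\\
 \ell&z_0&\Gamma&\cA&\Lambda&\Lambda
\end{array}
\]
In every theorem, $Y_n$ and $Y_n^*$ are obtained by dividing
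$k^{1/2}(\hat\theta-\theta_n)$ and $k^{1/2}(\hat\theta^*-\hat\theta)$ by
quantities of the form $c_n\{1+o_P(1)\}$; this follows from Lemma
\ref{l:est}(a), \eqref{unif}, and Lemma \ref{l:p}. Let
$g=\ell(1,f,f^2)1_{(0,1]}$. The first expansion and the difference of the two
give
\[
 Y_n=G_n(g)+o_P(1),\qquad Y_n^*=G_n^*(g)-G_n(g)+e_n,\qquad e_n=o_P(1).
\]
On $(0,1]$, $g$ is a nonzero polynomial in the strictly monotone function $f$.
Hence $\sigma^2=\int g^2>0$ and $\int g^4<\infty$, and Lemma \ref{l:clt}
applies. For each $\epsilon>0$ it gives
\[
 \sup_y|P^*(Y_n^*\le y)-\Phi(y/\sigma)|
 \le P^*(|e_n|>\epsilon)+\epsilon/\sigma+o_P(1).
\]
The first term on the right has expectation $P(|e_n|>\epsilon)\to0$. As
$\epsilon$ is arbitrary, the left side is $o_P(1)$. In the same way,
$\sup_y|P(Y_n\le y)-\Phi(y/\sigma)|\to0$. The triangle inequality completes the
proof.
\end{proof}

\begin{remark}
\label{rem}
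We verify the relation $\eta=O(|Q|)$, which was used only to compare hypotheses
in Section \ref{prelim}. With $\phi(r,z)=\int_0^z(1+ru)^{-1}du$, we have
$L_t(x)=\phi\{r,D_t(x)\}$ and $h_{\gamma_-}(x)=\phi\{\gamma_+,h_\gamma(x)\}$.
For fixed $x$, Taylor's formula and \eqref{soc} give
\[
 L_t(x)-h_{\gamma_-}(x)=(r-\gamma_+)u_1(x)+Au_2(x)+o(\eta).
\]
If $\gamma\le0$, then $u_1=-H_{\gamma,\gamma}$ and $u_2=H_{\gamma,\rho}$, which
are linearly independent when $\gamma\ne\rho$. If $\gamma>0>\rho$, then on
$[1,\infty)$ the function $u_1(x)=\{h_{-\gamma}(x)-\log x\}/\gamma$ is
unbounded, while $u_2(x)=x^{-\gamma}H_{\gamma,\rho}(x)$ is bounded and nonzero,
so they are again independent. Choose $x_1,x_2$ for which the matrix
$(u_i(x_j))$ is invertible. The left side is $O(|Q|)$ at both points, whence
$\eta\le C|Q|+o(\eta)$.
\end{remark}

\end{document}
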